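# A Short Proof That Circuits Can Be Learned by Injecting Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin, Aspnes, Chen and Wu proved that a learner who may fix any wires of a circuit, but sees only its output, can exactly learn two classes in polynomial time: (1) circuits of logarithmic depth and constant fan-in, with arbitrary gates over a fixed alphabet, and (2) AND/OR/NOT circuits of constant depth and unbounded fan-in. For the first class the queries are non-adaptive. We give a short proof of both results. One chain of equalities shows that the free wires of a minimal experiment separating two circuits form the same directed path in both. One learning algorithm, analyzed by a single invariant, then serves for both classes. It never returns a circuit deeper than the target. It also yields, in one further paragraph, the two theorems of Angluin et al. on learning circuits of unbounded depth with behavioral equivalence queries.

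## 1 Introduction

We revisit the problem of learning an acyclic circuit from experiments that override some of its wires. The main positive results turn out to follow from a symmetry between the target circuit and the learner's hypothesis.

The problem has its origin in the study of gene regulatory networks. Akutsu et al. [1] considered a learner who can both set and read every node of a network. A learner confined to the inputs and the output is much weaker: under cryptographic assumptions it cannot learn **NC1** circuits in polynomial time [9]. Angluin, Aspnes, Chen and Wu [5] introduced the intermediate model in which every wire can be set and only the output can be read. Their main result makes both **NC1** and **AC0** learnable in polynomial time.

Their proof has three parts. An inductive *test path lemma* shows that an incorrect gate can be exposed along a single path. A set of experiments exposing every incorrect gate is then assembled, which for **AC0** requires a separate algorithm to explore the target. Finally, the procedure CircuitBuilder constructs a circuit from the bottom up, rewriting the experiments as it goes. Later work carries the method of paths to large alphabets under restrictions on the circuit graph [4], and to Boolean probabilistic circuits [3]. The original proof is the simplest earlier one we know for the full result.

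This leaves a question: *must the learner be prepared to expose every incorrect gate?* It is enough to expose one gate of the current hypothesis. We show that this can always be done along a path belonging to the hypothesis as well as the target. The learner therefore knows where to look, and neither the exploration of the target nor the rewriting of experiments is needed.

## 2 The Model

The model is that of [5].

### 2.1 Circuits

Fix a finite alphabet $\Sigma$ and a set $W$ of $N$ *wires*, one of which is the *output*. A *gate* is a function $\Sigma^j\to\Sigma$ together with a list of $j$ input wires; $j$ is its *fan-in*. A *circuit* assigns a gate to each wire. Its *graph* has an edge from $v$ to $w$ when $v$ is an input of the gate on $w$, and is required to be acyclic. The *depth of a wire* is the largest number of edges on a path ending there, and the depth of the circuit is the largest depth of a wire.

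We consider two settings.

- In the *bounded fan-in* setting, $\Sigma$ and $k$ are constant, and the gate functions come from any specified set of functions of at most $k$ arguments.
- In the *AND/OR/NOT* setting, $\Sigma=\{0,1\}$ and AND and OR gates have any fan-in. The empty AND and the empty OR are the constants 1 and 0. The *controlling value* is 0 for an AND gate and 1 for an OR gate.

The inputs of an ordinary Boolean circuit are represented by gates of fan-in zero.

### 2.2 Behavior

An *experiment* is a map $s:W\to\Sigma\cup\{*\}$. A wire $w$ with $s(w)\in\Sigma$ is *fixed* and carries the value $s(w)$. Every other wire is *free* and carries the value computed by its gate. We write $w_C(s)$ for the value of $w$ in circuit $C$, and $C(s)$ for the value of the output. The experiment $s|_{w=a}$ fixes $w$ to $a$ and otherwise agrees with $s$. When $s$ fixes every input of a gate $g$, we write $g(s)$ for the value of $g$ on those inputs.

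For distinct wires $u,v$ free in $s$, say that $u$ *influences* $v$ in $C$ if $v_C(s|_{u=a})\ne v_C(s)$ for some $a\in\Sigma$.

**Proposition 1.** *Let $C$ be a circuit and $s$ an experiment.*

(a) *Fixing a wire $w$ to $w_C(s)$ changes the value of no wire.*

(b) *If $t$ agrees with $s$ on the output, on the free wires of $s$, and on their inputs in $C$, then $C(t)=C(s)$.*

(c) *If $u$ influences $v$ in $C$, then $C$ has a directed path of free wires from $u$ to $v$.*

*Proof.* Parts (a) and (b) follow by induction in topological order, over all wires for (a) and over the listed wires for (b). For (c), a wire other than $u$ whose value changes must be free and must have an input whose value changes. Follow such inputs back from $v$. □

### 2.3 The Problem

Throughout, $C$ is the unknown target, with gates $g_w$, and $H$ is a hypothesis circuit on the same wires, with gates $h_w$. A *counterexample* is an experiment $s$ with $C(s)\ne H(s)$. It necessarily leaves the output free. The circuits are *equivalent* if there is no counterexample.

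A *value injection query* (VIQ) on $s$ returns $C(s)$. A *behavioral equivalence query* (BEQ) on $H$ returns a counterexample or reports that none exists. To *learn* $C$ is to find an equivalent circuit built from permitted gates.

## 3 Result summary

Theorems 6 and 9 together are the main result of [5]. Table 1 matches our statements with theirs, using the numbering of their technical report. All the algorithms are deterministic and return a circuit no deeper than the target. We do not treat the lower bounds or the synchronous model of [5].

Table 1: Classes learnable in polynomial time

| Depth | Fan-in | Gates | Queries | Here | In [5] |
|---|---|---|---|---|---|
| Logarithmic | Constant | Arbitrary | VIQ, non-adaptive | Theorem 6 | Theorem 19 |
| Constant | Unbounded | AND/OR/NOT | VIQ | Theorem 9 | Theorem 21 |
| Unbounded | Constant | Arbitrary | VIQ/BEQ | Theorem 10 | Theorem 22 |
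| Unbounded | Unbounded | AND/OR/NOT | VIQ/BEQ | Theorem 10 | Theorem 25 |

Section 4.1 reduces learning to finding one faulty gate in a hypothesis. Section 4.2 proves the lemma on common paths. Sections 4.3 and 4.4 use it to find a faulty gate with VIQ's, and Section 5 finds one from a counterexample.

### 3.1 Relation to earlier work

Several ingredients come from [5]: witness experiments and their connection with minimal counterexamples, test paths, the use of universal sets, and the testing of AND and OR gates near the all-0 and all-1 vectors. Giving non-controlling values to the side inputs of a path is the classical method of path sensitization [7]. Our learner deletes inputs as in Valiant's algorithm for conjunctions [12]. Its levels are modeled on the on-line algorithm for decision lists, in which a rule is demoted after a mistake but never passes its true position [6, 8].

The simplification lies in two places. Lemma 3 compares two circuits symmetrically and uses no induction. It replaces Lemmas 10 and 17 of [5], and its stronger conclusion removes the need for their Algorithm 2. Lemma 2 replaces the analysis of CircuitBuilder (Theorem 11 and Lemmas 12–16), and also that of their Algorithm 3 (Lemma 23 and Corollary 24). NOT gates, which [5] leaves to the reader, are covered explicitly. We make no attempt to optimize the polynomials.

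## 4 Learning with experiments

A *witness against $H$* is a pair $(s,w)$ such that $s$ leaves $w$ free, fixes all inputs of $h_w$, and satisfies

$$C(s)\ne C(s|_{w=h_w(s)}).$$

Two VIQ's decide whether a given pair is a witness. A *witness search* is a procedure that, given $H$, either returns a witness or correctly declares $H$ equivalent to $C$. We first show that a witness search is all a learner needs.

### 4.1 Constructing a circuit

The learner uses a polynomial-size set $G$ of *templates*. In the bounded fan-in setting these are all the $O(N^k)$ permitted gates. In the AND/OR/NOT setting they are the $N$ possible NOT gates and two *wide* templates, the AND of all wires and the OR of all wires. Thus each permitted gate either is a non-wide template or arises from a wide one by deleting inputs.

A *guess* is a pair consisting of a *level* in $\{0,1,2,\dots\}$ and a template. List the guesses by increasing level, breaking ties in a fixed way. Each wire $w$ holds a guess, whose level we denote by $\ell(w)$. To *advance* $w$ is to give it the next guess in the list and reset $h_w$ to the template of that guess.

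**Algorithm 1** Learning from witnesses

```
Give each wire w the first guess, and let h_w be its template.
loop
  if some h_w has an input v with ℓ(v) ≥ ℓ(w) then
    if the template of w is wide
      then delete v from h_w
      else advance w
  else
    Run the witness search on H.
    If it declares H equivalent to C, output H and halt.
    Otherwise let (s, w) be the witness.
    if the template of w is wide and s gives some input v of h_w
       the controlling value
      then delete v from h_w
      else advance w
```

**Lemma 2.** *If $C$ has depth $d$, Algorithm 1 outputs a circuit equivalent to $C$ after $O((d+1)N^2|G|)$ iterations. Every $H$ passed to the search is acyclic and has depth at most $d$.*

*Proof.* The *right guess* for $w$ consists of the depth $d_w$ of $w$ in $C$ and the template of $g_w$. We claim that no wire advances past its right guess, and that while $w$ holds its right guess no input of $g_w$ is deleted from $h_w$.

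Suppose this has held so far, and consider an iteration acting on a wire $w$ that holds its right guess. If the template is not wide, then $h_w=g_w$.

In the first branch, every input $u$ of $g_w$ satisfies $\ell(u)\le d_u<d_w=\ell(w)$. So $v$ is not an input of $g_w$. Hence the template is wide, and the iteration merely deletes $v$.

In the second branch, $s$ fixes the inputs of $h_w$, which include those of $g_w$. Proposition 1(a) gives $C(s)=C(s|_{w=g_w(s)})$, so $g_w(s)\ne h_w(s)$. Hence the template is wide, and $h_w$ is a gate of the same type as $g_w$ with extra inputs. Two such gates disagree only if some input of $h_w$ has the controlling value and no input of $g_w$ does. The iteration therefore deletes an extra input. This proves the claim.

Each wire thus holds at most $(d+1)|G|$ guesses, and is acted on at most $N+1$ times per guess. Whenever the search is run, the levels lie between $0$ and $d$ and strictly increase along the edges of $H$. □

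### 4.2 Test paths

A counterexample is *minimal* if no counterexample has a set of free wires properly contained in its own. The next lemma holds for any two circuits, whatever their gates.

**Lemma 3.** *The free wires of a minimal counterexample $s$ can be numbered $p_1,\dots,p_m$ so that, in both $C$ and $H$,*

(a) *$p_i$ influences $p_j$ whenever $i<j$;*

(b) *$p_1,\dots,p_m$ is a directed path, and every input of $p_1$ is fixed.*

*Moreover, $(s,p_1)$ is a witness against $H$.*

*Proof.* We claim that for any distinct free wires $u$ and $v$,

$$v \text{ influences } u \text{ in } C \quad\text{or}\quad u \text{ influences } v \text{ in } H. \tag{1}$$

Suppose not, and put $a=u_C(s)$ and $b=v_H(s)$. Then also $u_C(s|_{v=b})=a$ and $v_H(s|_{u=a})=b$. Using Proposition 1(a) and minimality alternately, we get

$$
\begin{aligned}
C(s)&=C(s|_{u=a})=H(s|_{u=a})=H(s|_{u=a,\,v=b})\\
&=C(s|_{u=a,\,v=b})=C(s|_{v=b})=H(s|_{v=b})=H(s),
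\end{aligned}
$$

a contradiction.

Number the free wires in a topological order of $C$, and let $i<j$. By Proposition 1(c), $p_j$ does not influence $p_i$ in $C$, so by (1), $p_i$ influences $p_j$ in $H$. Since $H$ is acyclic, $p_j$ does not influence $p_i$ in $H$, so by (1) again, $p_i$ influences $p_j$ in $C$. This proves (a).

By (a) and acyclicity, every edge between free wires goes forward in the numbering, in either circuit. So $p_1$ has no free input, and the path of free wires from $p_i$ to $p_{i+1}$ given by Proposition 1(c) is a single edge. This proves (b).

Finally, for $w=p_1$, Proposition 1(a) and minimality give

$$C(s)\ne H(s)=H(s|_{w=h_w(s)})=C(s|_{w=h_w(s)}). \qquad\square$$

### 4.3 Learning log depth circuits with constant fan-in

A set of vectors is *$r$-universal* if on every set of at most $r$ coordinates it exhibits every possible pattern. As in [5], we use the following standard construction.

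**Proposition 4** (Naor and Naor [10]). *An $r$-universal subset of $\{0,1\}^n$ of size $2^{O(r)}\log n$ can be constructed deterministically in time polynomial in $n$ and $2^r$.*†

Suppose the learner is given a bound $d$ on the depth of $C$, and put $r=(d+1)(k+1)+k$. Decoding blocks of a constant number of bits onto $\Sigma\cup\{*\}$, we obtain an $r$-universal set $U$ of $2^{O(r)}\log N$ experiments.

**Lemma 5.** *If $H$ has fan-in at most $k$ and is not equivalent to $C$, there is a witness $(t,w)$ against $H$ with $t\in U$.*

*Proof.* Take the witness $(s,w)$ of Lemma 3. The free wires of $s$ include the output and form a path in $C$, so there are at most $d+1$ of them. These wires, their inputs in $C$, and the inputs of $h_w$ number at most $r$. Some $t\in U$ agrees with $s$ on all of them. Put $b=h_w(s)=h_w(t)$. By Proposition 1(b),

$$C(t)=C(s)\ne C(s|_{w=b})=C(t|_{w=b}). \qquad\square$$

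The learner begins by querying $t$ and $t|_{w=a}$ for all $t\in U$, $w\in W$ and $a\in\Sigma$. By Lemma 5, scanning this table of answers is a witness search, so Algorithm 1 runs with no further queries. There are $2^{O(r)}N\log N$ queries in all, and by Lemma 2 the running time is polynomial in $N$ and $2^r$. Taking $d=O(\log N)$ gives the first half of the main result.

**Theorem 6.** *Circuits of logarithmic depth and constant fan-in, with arbitrary gates over a fixed finite alphabet, are learnable in polynomial time from non-adaptive VIQ's. In particular, this holds for* **NC1** *circuits.*

> † Size polynomial in $n$ and $2^r$ suffices for Theorem 6, and the powering construction of [2] gives this directly. Let $K$ be a field of characteristic 2 with $2^rn<|K|\le 2^{r+1}n$. For each $x\in K$ and each $\mathbb F_2$-linear map $\lambda:K\to\mathbb F_2$, take the vector $(\lambda(1),\lambda(x),\dots,\lambda(x^{n-1}))$. Given at most $r$ exponents, fewer than $2^r$ nonzero polynomials over $\mathbb F_2$ use only those exponents, and each has fewer than $n$ roots. So for some $x$ the corresponding powers are linearly independent, and $\lambda$ can give them any values.

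### 4.4 Learning AC0 circuits

With unbounded fan-in, we read the tests off the hypothesis. Call a Boolean vector *extreme* if it has at most one 0 or at most one 1.

**Lemma 7.** *Among the constants, the negated variables, and the ANDs and ORs of sets of variables, a function $f$ is determined by its values on extreme vectors.*

*Proof.* Let $e_x$ be the vector whose only 1 is at $x$. If $f(\mathbf 0)=f(\mathbf 1)$, then $f$ is that constant. If $f(\mathbf 0)>f(\mathbf 1)$, then $f$ negates the unique $x$ with $f(e_x)=0$. Otherwise, if some $x$ has $f(e_x)=1$, then $f$ is the OR of all such $x$. In the remaining case $f$ is the AND of all $x$ with $f(\mathbf 1-e_x)=0$. □

Let $P=(p_1,\dots,p_m)$ be a directed path in $H$, with $m\ge1$. Its *side wires* are the wires outside $P$ that are inputs of the gates $h_{p_2},\dots,h_{p_m}$. A NOT gate among these contributes no side wire, since its one input lies on $P$. Let $X_P$ consist of the wires that are neither on $P$ nor side wires.

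Let $Q_P$ be the set of experiments whose free wires are exactly those of $P$, and in which no side wire supplies a controlling value to any of $h_{p_2},\dots,h_{p_m}$. Unless $Q_P$ is empty, this prescribes the value of every side wire and leaves the values on $X_P$ arbitrary. The *tests for $P$* are the at most $2N+2$ members of $Q_P$ that are extreme on $X_P$.

**Lemma 8.** *If the AND/OR/NOT circuits $C$ and $H$ are not equivalent, there are a path $P$ of $H$ and a test $t$ for $P$ such that $(t,p_1)$ is a witness against $H$.*

*Proof.* Let $s$ be a minimal counterexample, let $P$ be its path from Lemma 3, and put $w=p_1$. In $H$ the wire $w$ influences each later wire of $P$, so none of these has an input fixed to the controlling value. Thus $s\in Q_P$.

Put $\varphi(a)=H(s|_{w=a})$. For every $t\in Q_P$ and $a\in\{0,1\}$, minimality and Proposition 1(b) give

$$C(t|_{w=a})=H(t|_{w=a})=\varphi(a).$$

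By Lemma 3(b), $t$ fixes all inputs of $g_w$ and $h_w$, and by Proposition 1(a), $C(t)=\varphi(g_w(t))$. Therefore $(t,w)$ is a witness exactly when $\varphi(g_w(t))\ne\varphi(h_w(t))$.

Since $(s,w)$ is a witness, $\varphi(0)\ne\varphi(1)$, and $g_w$ and $h_w$ differ on $Q_P$. On $Q_P$ each of these gates is a function of the values on $X_P$, of a kind listed in Lemma 7. So they differ on some test $t$ for $P$, and $(t,w)$ is a witness. □

Trying all tests for all paths of $H$ is therefore a witness search. If $C$ has depth $d$, then $H$ has depth at most $d$ by Lemma 2, and so has $O(N^{d+1})$ paths. This gives the second half of the main result. The learner need not know $d$.

**Theorem 9.** *AND/OR/NOT circuits of depth $d$ and unbounded fan-in are learnable from VIQ's in time $N^{d+O(1)}$. In particular, the time is polynomial for* **AC0** *circuits.*

## 5 Learning with experiments and counterexamples

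A BEQ supplies a witness search at any depth. The procedure is a form of the counterexample minimization in [5], and is akin to Shapiro's method for tracing an error to a faulty rule [11].

Make a BEQ on $H$, and suppose it returns a counterexample $s$. Let $w$ be the first free wire in a topological order of $H$, and put $t=s|_{w=h_w(s)}$. Then $H(t)=H(s)$ by Proposition 1(a). If $C(t)\ne C(s)$, return the witness $(s,w)$. Otherwise $t$ is a counterexample with one less free wire, and we repeat with $t$. Every counterexample has a free wire, so a witness is found within $N$ steps. Lemma 2 now gives the following.

**Theorem 10.** *With VIQ's and BEQ's, and with no restriction on depth, both constant fan-in circuits over a fixed alphabet and unbounded fan-in AND/OR/NOT circuits are learnable in polynomial time.*
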